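# AN AMORTIZED COMPLEXITY BOUND FOR KARMARKAR'S APPROACH TO LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Karmarkar's projective algorithm with a constant displacement step, for linear programs in reduced form (optimal value zero, feasible start at the center of the simplex). For all $n$ above an absolute constant, the step $4/\sqrt n$ reaches the precision $\varepsilon$ after $\frac n3\log\big(\frac{c^te_n}{\varepsilon}\big)$ iterations. As $n\to\infty$, the coefficient $\frac13$ can be replaced by $\frac{8}{25}+o(1)$. The corresponding coefficient is about $3.26$ in the theorem of Benterki and Bouafia, and about $1.39$ in the optimal single-step analysis of Anstreicher and McDiarmid. The proof relates consecutive search directions through a new potential function.

**MSC 2000.** 90C05, 90C51, 65K05.

**Keywords.** Linear programming, projective algorithm, displacement step, amortized analysis.

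## 1. INTRODUCTION

The polynomial convergence of Karmarkar's algorithm [7] rests on a potential function. If this function falls by at least $\delta$ at every iteration, then $\frac n\delta\log\big(\frac{c^tx^0}{\varepsilon}\big)$ iterations give the precision $\varepsilon$. Padberg [9] and Schrijver [12] reworked the analysis, and Schrijver obtained $\delta=1-\log2$. Benterki and Bouafia [5] lengthened his step and reached $\delta=1-\log 2+\frac{1}{10(n-1)}$; see [6] for a later variant.

The limit of this approach is known. McDiarmid [8] showed that the best guarantee for a constant step is essentially $\delta=\log 2$. Anstreicher [2] and McDiarmid [8] proved that an exact line search guarantees $\delta\approx0.72$, and that no single-step analysis of this potential can give more. To our knowledge, this is the best published worst-case bound for the algorithm. Moreover, the line search can gain only about $1.3$ at every iteration of a run [3], and Powell [10] gave problems on which Karmarkar's original algorithm needs about $n/20$ iterations.

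We keep Karmarkar's direction and a constant step, but measure progress differently. Our main result, Theorem 8, replaces $\delta$ by $\frac{25}{8}-C\alpha$ for every step $\alpha$ with $4/\sqrt n\le\alpha\le 1/C$, at the price of $O(\alpha^{-2}\log n)$ extra iterations. Here $C$ is an absolute constant. For large $n$, the leading coefficient is more than ten times smaller than that of [5], and more than four times smaller than that of [2, 8]. The order $n\log(1/\varepsilon)$ is unchanged. Methods of order $\sqrt n\log(1/\varepsilon)$, such as [11, 13], use other directions and are not considered here.

Section 2 describes the iteration and the known results. Section 3 proves the main theorem, followed by weaker bounds with explicit constants for moderate $n$. Section 4 compares the bounds, and Section 5 concludes.

## 2. THE REDUCED PROBLEM AND KARMARKAR'S ITERATION

Let $e=e_n=(1,\dots,1)^t$ and $S_n=\{x\in\mathbb R^n_+:e^tx=1\}$. We consider

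$$(PK)\qquad \min\{c^tx:\ Ax=0,\ x\in S_n\}=0,$$

where $x^0=e/n$ is feasible and $0<\varepsilon<c^tx^0$. We say that the algorithm *converges after $N$ iterations* if $c^tx^k\le\varepsilon$ for every integer $k\ge N$.

We fix an optimal solution $x^*$, which is used only in the analysis. Norms are Euclidean, and $u^2$ denotes the vector with components $u_i^2$.

### 2.1. The projective transformation

Let $D_k=\operatorname{diag}(x^k)$ and $r=1/\sqrt{n(n-1)}$. Let $P_k$ be the orthogonal projection of $D_kc$ onto $\{u:AD_ku=0,\ e^tu=0\}$. The iteration with step $\alpha$ is

$$d_k=\frac{P_k}{\|P_k\|},\qquad y^k=\frac en-\alpha r d_k,\qquad x^{k+1}=\frac{D_ky^k}{e^tD_ky^k}.$$

We put

$$\lambda=\alpha nr=\alpha\sqrt{\tfrac{n}{n-1}}$$

and always assume $0<\lambda<1$. When one iteration is examined, we omit the index $k$ and mark the next iteration by a superscript $+$. Define

$$V=\ker(AD),\qquad \hat c=\frac{nDc}{c^tx},\qquad G=\frac{n\|P\|}{c^tx},\qquad w=\frac{D^{-1}x^*}{e^tD^{-1}x^*},$$

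$$M=I-\lambda\operatorname{diag}(d),\qquad \rho=1-\frac{\lambda G}{n},\qquad H=\sum_{i=1}^n\frac{w_i}{1-\lambda d_i}.$$

Note that $e,d,w\in V$, $e^td=0$ and $w\in S_n$.

**Lemma 1.** *All iterates are well defined, positive and feasible, with $c^tx>0$. Moreover:*

a) *the orthogonal projection of $\hat c$ onto $V$ is $e+Gd$;*

b) *$w^td=-1/G$ and $1\le G\le n$;*

c) *$x^+$ is a positive multiple of $Mx$, $c^tMx=\rho\,c^tx$, and*

$$V^+=M^{-1}V,\qquad \hat c^+=\frac{M\hat c}{\rho},\qquad w^+=\frac{M^{-1}w}{H}.$$

*Proof.* Suppose that $x>0$ is feasible and $c^tx>0$. Since $e^t\hat c=n$, the projection of $\hat c$ onto $V$ is $e+nP/c^tx$. Its scalar product with $w$ equals $\hat c^tw=0$. Hence $P\neq0$, part a) holds, and $1+Gw^td=0$. As $|w^td|\le1$, we get $G\ge1$.

The vector $D(e-d)$ is nonnegative and lies in $\ker A$, so its cost is nonnegative. This gives $0\le\hat c^t(e-d)=n-G$.

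Finally, $Mx=D(e-\lambda d)=nDy>0$ and $\hat c^t(e-\lambda d)=n\rho>0$. Thus $x^+$ is positive and feasible with $c^tx^+>0$. The formulas in c) follow because $D^+$ is a positive multiple of $MD$. □

### 2.2. Known convergence results

Karmarkar's potential is $f(x)=n\log c^tx-\sum_i\log x_i$, and Schrijver's step is $\alpha_S=\frac1{1+nr}$. Our starting point is the following result.

**Theorem 2** ([5, Theorem 11]). *With the step $\alpha_B=\frac{5+nr^2}{5+(5+nr^2)nr}$, the number of iterations needed for the precision $\varepsilon$ is bounded by*

$$\frac{n}{1-\log2+\frac{nr^2}{10}}\log\Big(\frac{c^te}{\varepsilon}\Big).$$

**Remark 3.** The decrease of $f$ is small when $G$ is small. By Lemma 1 b), this is when $w^td$ is most negative, so that $\sum_ix_i^*/x_i$ falls quickly. We therefore include this sum in the potential. It is one term of the Bregman distance of the logarithmic barrier, a known Lyapunov function for continuous scaling trajectories [1]. It is also linear in the Legendre coordinates of Bayer and Lagarias [4]. The work below consists in controlling its second-order growth along the discrete iteration. □

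## 3. IMPROVING THE CONVERGENCE BOUND

We prepare the main theorem with four lemmas. For $0\le\omega\le1$, set

$$F_\omega(x)=\log c^tx-\frac{1-\omega}{n}\sum_{i=1}^n\log x_i+\omega\log\sum_{i=1}^n\frac{x_i^*}{x_i}.$$

Let $\Delta_k=F_\omega(x^k)-F_\omega(x^{k+1})$ and $\psi(\lambda)=-\lambda-\log(1-\lambda)$.

**Lemma 4.** *We have:*

a) $\displaystyle \log\frac{c^tx^k}{c^tx^0}\le\omega\log n-\sum_{j<k}\Delta_j$;

b) $\displaystyle \Delta\ge-\log\rho-\omega\log H-\frac{1-\omega}{n}\psi(\lambda)$.

*Proof.* **a)** For positive $x\in S_n$ we have $\frac1n\sum_i\log x_i\le-\log n$ and $\sum_i x_i^*/x_i\ge1$. Hence $F_\omega(x)\ge\log c^tx+(1-\omega)\log n$. On the other hand, $F_\omega(x^0)=\log c^tx^0+\log n$.

**b)** The function $F_\omega$ is homogeneous of degree zero, so Lemma 1 c) gives

$$\Delta=-\log\rho-\omega\log H+\frac{1-\omega}{n}\sum_i\log(1-\lambda d_i).$$

Expand the last logarithms in power series. Since $\sum_id_i=0$ and $|\sum_id_i^j|\le1$ for $j\ge2$, their sum is at least $-\sum_{j\ge2}\lambda^j/j=-\psi(\lambda)$. □

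From now on, $O(t)$ denotes a number or a vector whose norm is at most an absolute constant times $t$. These constants do not depend on $n$, $A$, $c$, $k$ or $\lambda$.

Let $Q$ be the orthogonal projector onto $V^\perp$. For $u\in\mathbb R^n$, define

$$\sigma(u)=\sum_iw_iu_i^2,\qquad B(u)=\sum_iw_i^2u_i,\qquad E(u)=(w^2)^t(I+2Q)u^2.$$

For $\lambda\le\frac12$, Lemma 1 b) gives

$$H=1-\frac\lambda G+\lambda^2\sigma(d)+O(\lambda^3).\tag{3.1}$$

The term $\sigma(d)$ works against us. We will show that it cannot stay large, by following the quantity

$$J=G\,B(d).$$

**Lemma 5.** *If $\lambda\le\frac12$, then*

$$J^+-J=\lambda G\Big(E(d)+\frac GnB(d)\Big)+O(\lambda+\lambda^2G).$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $V^+=M^{-1}V$. Its kernel is $MV^\perp$. We have $\hat c-(e+Gd)\in V^\perp$ and $e\in V^+$. Lemma 1 therefore gives

$$\rho\,(e+G^+d^+)=\Pi M\hat c=\Pi M(e+Gd)=e-\lambda\Pi d+G\,\Pi Md.\tag{3.2}$$

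In operator norm, $M^{-1}$ differs from $I+\lambda\operatorname{diag}(d)$ by at most $2\lambda^2$. Since $\|d^2\|\le1$, it follows that

$$Md=d-\lambda d^2=M^{-1}\big(d-2\lambda(I-Q)d^2\big)-2\lambda MQd^2+O(\lambda^2).$$

On the right, the first term lies in $V^+$ and the second in $\ker\Pi$. Hence

$$\Pi Md=d-\lambda d^2+2\lambda Qd^2+O(\lambda^2).$$

Insert this in (3.2), and use $0\le1-\rho\le\lambda$ and $\rho^{-1}=1+\lambda G/n+O(\lambda^2)$. For every $i$ we obtain

$$G^+d_i^+=Gd_i+\lambda G\Big(\frac Gnd_i-d_i^2+2(Qd^2)_i\Big)+O(\lambda+\lambda^2G).$$

By Lemma 1 c), (3.1) and $H\ge\frac23$,

$$(w_i^+)^2=w_i^2\big(1+2\lambda d_i+O(\lambda/G+\lambda^2)\big).$$

Multiplying these two relations gives

$$(w_i^+)^2G^+d_i^+=w_i^2\Big[Gd_i+\lambda G\Big(\frac Gnd_i+d_i^2+2(Qd^2)_i\Big)+O(\lambda+\lambda^2G)\Big].$$

It remains to sum over $i$ and use $\sum_iw_i^2\le1$. □

The next lemma is the central inequality. It says that a large value of $\sigma$ forces a positive value of $E$.

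**Lemma 6.** *Let $u\in V$ be a unit vector with $w^tu=0$, and write $\sigma=\sigma(u)$. Then:*

a) $\sigma\le\frac12$ *and* $E(u)\ge\sigma^2-\frac9{32}(1-2\sigma)$;

b) $1+\frac{13}{5}E(u)\ge\frac14\big(1+\frac{25}{8}\sigma\big)^2$;

c) $|B(u)|\le\frac13\sqrt\sigma$.

*Proof.* **a)** Put $W=\|w\|^2$ and $v=w/\sqrt W$. The vectors $u,v$ are orthonormal and lie in $\ker Q$. We bound $\|Qu^2\|$ and $\|Qw^2\|$ in turn.

By Lagrange's identity,

$$\sum_iu_i^4-\Big(\sum_iu_i^3\Big)^2=\sum_{i<j}u_i^2u_j^2(u_i-u_j)^2\le2\sum_iu_i^4(1-u_i^2)\le\frac12.$$

Here we used $(u_i-u_j)^2\le 2(u_i^2+u_j^2)$ and $u_i^2(1-u_i^2)\le\frac14$. The components of $u^2$ along $u$ and $v$ are $\sum_iu_i^3$ and $\sigma/\sqrt W$. Bessel's inequality thus gives

$$\|Qu^2\|^2\le\frac12-\frac{\sigma^2}{W}=\frac{X}{2W},\qquad X:=W-2\sigma^2\ge0.\tag{3.3}$$

The covariance matrix $\Sigma=\operatorname{diag}(w)-ww^t$ is positive semidefinite. Its trace is $1-W$, and $u^t\Sigma u=\sigma$. Hence $Y:=1-W-\sigma\ge0$.

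If $Qw^2\ne0$, let $z=Qw^2/\|Qw^2\|$. Then $u,v,z$ are orthonormal, so $z^t\Sigma z+v^t\Sigma v\le Y$. Since $\Sigma w=w^2-Ww$, we get

$$2\|Qw^2\|=2\sqrt W\,z^t\Sigma v\le\sqrt W\,(z^t\Sigma z+v^t\Sigma v)\le\sqrt W\,Y.\tag{3.4}$$

The resulting bound also holds when $Qw^2=0$.

Now $0\le X+Y=(1-2\sigma)(1+\sigma)$, so $\sigma\le\frac12$. On $[0,\frac12]$, the function $(1-2\sigma)(1+\sigma)^3$ attains its maximum $\frac{2187}{2048}$ at $\sigma=\frac18$. By (3.3), (3.4) and the inequality of arithmetic and geometric means,

$$\big(2\|Qw^2\|\,\|Qu^2\|\big)^2\le\frac{XY^2}{2}\le\frac2{27}(X+Y)^3\le\frac{81}{1024}(1-2\sigma)^2.$$

Finally, $\sum_iw_i^2u_i^2\ge\sigma^2$ by the Cauchy–Schwarz inequality. Therefore

$$E(u)\ge\sigma^2-2\|Qw^2\|\,\|Qu^2\|\ge\sigma^2-\tfrac9{32}(1-2\sigma).$$

**b)** By a), the left side minus the right side is at least

$$\frac{203\sigma^2-128\sigma+24}{1280}.$$

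This is positive, because $128^2<4\cdot203\cdot24$.

**c)** Since $w^tu=0$, we have $B(u)=\sum_iw_i(w_i-W)u_i$. By the Cauchy–Schwarz inequality,

$$B(u)^2\le\sigma\Big(\sum_iw_i^3-W^2\Big)\le\sigma\,(W^{3/2}-W^2)\le\frac{27}{256}\sigma\le\frac\sigma9.\qquad\square$$

Until the end of Section 3.1 we take

$$\kappa=\frac{25}{8},\qquad\omega=\frac{\kappa^2}{n\lambda^2},\qquad\gamma=\frac{\lambda G}{\kappa}.$$

Of these three numbers, only $\gamma$ depends on the iteration.

**Lemma 7.** *There are absolute constants $C_1>0$ and $\lambda_0\in(0,\frac12]$ such that, if $\kappa/\sqrt n\le\lambda\le\lambda_0$, every iteration satisfies:*

a) $n\Delta\ge\kappa\big(\gamma+\gamma^{-1}-\kappa\,\sigma(d)\big)-C_1\lambda$;

b) $n\Delta+\frac{13}{5}(J^+-J)\ge\kappa-C_1\lambda$.

*Proof.* **a)** The lower bound on $\lambda$ ensures $\omega\le1$. Lemma 4 b), the inequality $\log s\le s-1$ and (3.1) give

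$$n\Delta\ge\lambda G+\frac{\kappa^2}{\lambda^2}\Big(\frac\lambda G-\lambda^2\sigma(d)+O(\lambda^3)\Big)-\psi(\lambda).$$

This proves a), since $\lambda G=\kappa\gamma$ and $\psi(\lambda)=O(\lambda^2)$.

**b)** We first replace $d$ by a unit vector orthogonal to $w$. Put

$$d'=d+\frac{w}{G\|w\|^2},\qquad u=\frac{d'}{\|d'\|}.$$

Here $d'\ne0$ because $e^td'>0$. We have $u\in V$, $w^tu=0$ and

$$\|u-d\|\le2\|d'-d\|=\frac{2}{G\|w\|}.$$

Also $\|u^2-d^2\|\le2\|u-d\|$ and $\|w^2\|\le\|w\|$. Replacing $d$ by $u$ therefore changes each of $\sigma,B,E$ by at most $12/G=O(\lambda/\gamma)$.

Write $\sigma=\sigma(u)$, $a=\frac12(1+\kappa\sigma)$, and

$$R=\frac1\kappa\Big(n\Delta+\frac{13}{5}(J^+-J)\Big).$$

By part a) and Lemma 5, and then by Lemma 6 b) and c), there is an absolute constant $C_0$ such that

$$\begin{aligned}R&\ge\gamma\Big(1+\frac{13}{5}E(u)+\frac{13}{5}\frac GnB(u)\Big)+\frac1\gamma-\kappa\sigma-C_0\lambda\Big(\gamma+\frac1\gamma\Big)\\&\ge\gamma\Big(a^2-\frac Gn\sqrt\sigma\Big)+\frac1\gamma-\kappa\sigma-C_0\lambda\Big(\gamma+\frac1\gamma\Big).\end{aligned}\tag{3.5}$$

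Choose $\lambda_0\le\frac12$ with $C_0\lambda_0\le\frac1{24}$. We distinguish two cases.

*Case 1: $\gamma+\gamma^{-1}\le100$.* Since $n\lambda^2\ge\kappa^2$, we have $G/n\le\gamma\lambda/\kappa=O(\lambda)$. Then (3.5) gives

$$R\ge\gamma a^2+\frac1\gamma-\kappa\sigma-O(\lambda)\ge2a-\kappa\sigma-O(\lambda)=1-O(\lambda).$$

*Case 2: $\gamma+\gamma^{-1}>100$.* Since $G\le n$,

$$a^2-\frac Gn\sqrt\sigma\ge\frac14+\frac32\sigma-\sqrt\sigma\ge\frac1{12}.$$

Using $\sigma\le\frac12$ in (3.5), we get $R\ge\frac{100}{24}-\frac{25}{16}>1$.

In both cases b) holds, after enlarging $C_1$ if necessary. □

### 3.1. The new displacement step

We can now state the main result.

**Theorem 8.** *There is an absolute constant $C$ with the following property. If*

$$\frac4{\sqrt n}\le\alpha\le\frac1C,$$

*then on every problem $(PK)$, Karmarkar's algorithm with the constant step $\alpha$ converges after*

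$$\frac{1}{\frac{25}{8}-C\alpha}\left(n\log\Big(\frac{c^tx^0}{\varepsilon}\Big)+\frac{10\log n}{\alpha^2}\right)$$

*iterations.*

*Proof.* Take $C=\max\{2C_1,\,2/\lambda_0,\,900\}$. Since $\alpha\le\lambda\le2\alpha$, Lemma 7 applies and $\lambda\le\frac1{450}$. Put $\delta=\kappa-C_1\lambda$, so that $\delta\ge\kappa-C\alpha>0$.

As $\sigma(d)\le1$ and $\gamma+\gamma^{-1}\ge2$, Lemma 7 a) gives

$$n\Delta_j\ge\delta\quad\text{if }\gamma_j>5,\qquad\qquad n\Delta_j\ge\delta-7\quad\text{for all }j.\tag{3.6}$$

We claim that, for every $k$,

$$\sum_{j<k}n\Delta_j\ge k\delta-\frac{90}{\lambda}.\tag{3.7}$$

This follows from (3.6) if $\gamma_j>5$ for all $j<k$. Otherwise, let $p$ and $q$ be the first and last indices $j<k$ with $\gamma_j\le5$. At these two indices, $|J_j|\le G_j\le5\kappa/\lambda$. Summing Lemma 7 b) yields

$$\sum_{p\le j<q}n\Delta_j\ge(q-p)\delta-\frac{13}{5}(J_q-J_p)\ge(q-p)\delta-\frac{26\kappa}{\lambda}.$$

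Apply the first inequality of (3.6) for $j<p$ and for $q<j<k$, and the second for $j=q$. Since $26\kappa/\lambda+7\le90/\lambda$, we obtain (3.7).

We have $90/\lambda\le1/(5\lambda^2)$, $\log n\ge1$ and $\kappa^2+\frac15<10$. Lemma 4 a) and (3.7) then give

$$n\log\frac{c^tx^k}{c^tx^0}\le\frac{\kappa^2\log n}{\lambda^2}+\frac{90}{\lambda}-k\delta\le\frac{10\log n}{\alpha^2}-k(\kappa-C\alpha).$$

The right side is at most $n\log(\varepsilon/c^tx^0)$ as soon as $k$ reaches the stated bound. □

**Corollary 9.** *There is an absolute constant $n_0$ such that the following hold for $n\ge n_0$.*

a) *With $\alpha=4/\sqrt n$, the algorithm converges after*

$$\Big(\frac8{25}+O(n^{-1/2})\Big)\,n\log\Big(\frac{c^te}{\varepsilon}\Big)\ \le\ \frac n3\log\Big(\frac{c^te}{\varepsilon}\Big)$$

*iterations.*

b) *With $\alpha=n^{-1/4}$ and $\varepsilon\le\frac12c^tx^0$, it converges after*

$$\Big(\frac8{25}+O(n^{-1/4})\Big)\,n\log\Big(\frac{c^tx^0}{\varepsilon}\Big)$$

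*iterations.*

*Proof.* For large $n$, both steps satisfy the hypothesis of Theorem 8. In a), we have $10\alpha^{-2}\log n\le n\log n$ and $c^te=n\,c^tx^0$. The denominator is at least $3$ once $n\ge(32C)^2$. In b), we have $10\alpha^{-2}\log n=O(n^{3/4})$ and $\log(c^tx^0/\varepsilon)\ge\log2$. □

**Remark 10.** Part a) has the form of Theorem 2. Part b) removes the factor $n$ inside the logarithm. For large $n$, it thus improves the bound of [2, 8] by a factor greater than $4$ at every precision $\varepsilon\le\frac12c^tx^0$. □

### 3.2. Explicit bounds in moderate dimension

The threshold $n_0$ given by our proof is very large, and we have not tried to reduce it. Without the quantity $J$, the function $F_\omega$ gives weaker bounds whose constants are explicit.

**Proposition 11.** *Let $n\ge5$, $2/\sqrt n\le\lambda<1$ and $\omega=\frac{2(2-\lambda^2)}{(n-2)\lambda^2}$. Then $0<\omega\le1$, and every iteration satisfies*

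$$\Delta\ge-\log\Big(1-\frac2n\Big)-\frac{1-\omega}{n}\psi(\lambda).$$

*Proof.* The inequality $\omega\le1$ is equivalent to $n\lambda^2\ge4$.

Let $a<b$ be the smallest and largest of the positive numbers $1-\lambda d_i$. Put

$$t=\frac\lambda G,\qquad S=a+b-1,\qquad T=t+\sqrt{t^2+1-\lambda^2}.$$

As in the proof of the Kantorovich inequality, we use the bound $1/s\le(a+b-s)/(ab)$ on $[a,b]$. Since $\sum_iw_i(1-\lambda d_i)=1+t$, it gives $H\le(S-t)/(ab)$. Moreover,

$$2ab=S^2+1-(1-a)^2-(1-b)^2\ge S^2+1-\lambda^2=S^2+T^2-2tT\ge2T(S-t).$$

Thus $H\le1/T$. By Lemma 4 b), it suffices to minimize

$$\chi(t)=-\log\Big(1-\frac{\lambda^2}{nt}\Big)+\omega\log\Big(t+\sqrt{t^2+1-\lambda^2}\Big),\qquad t>\frac{\lambda^2}{n}.$$

The function

$$t\chi'(t)=-\frac{\lambda^2}{nt-\lambda^2}+\frac{\omega t}{\sqrt{t^2+1-\lambda^2}}$$

is increasing, and it vanishes at $t=\lambda^2/2$ by the choice of $\omega$. The minimum is therefore $\chi(\lambda^2/2)=-\log(1-2/n)$. □

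**Corollary 12.**

a) *If $n\ge5$ and $\alpha=2\sqrt{n-1}/n$, then $c^tx^k\le(1-\frac2n)^k\,c^te$ for all $k$.*

b) *If $n\ge16$ and the step is $\alpha_S$ or $\alpha_B$, the algorithm converges after $\frac{n}{5/2-\log2}\log\big(\frac{c^te}{\varepsilon}\big)$ iterations.*

*Proof.* **a)** Here $\lambda=2/\sqrt n$ and $\omega=1$. Apply Proposition 11 and Lemma 4 a).

**b)** We have $\lambda=s/(1+s)$, with $s=nr$ for $\alpha_S$ and $s=nr(1+nr^2/5)$ for $\alpha_B$. In both cases $1<s\le1+\frac1{n-1}$, so $\lambda>\frac12\ge2/\sqrt n$.

The derivative of $\psi(\lambda)=\log(1+s)-\frac{s}{1+s}$ with respect to $s$ is at most $\frac14$. Hence $\psi(\lambda)\le\log2-\frac12+\frac1{4(n-1)}$. Since $-n\log(1-\frac2n)\ge2+\frac2n$, Proposition 11 gives $n\Delta\ge\frac52-\log2$. Lemma 4 a) completes the proof. □

## 4. COMPARISON OF THE BOUNDS

Table 1 lists the approximate coefficient of $n\log(1/\varepsilon)$ in each bound. The entries are worst-case guarantees, not results of numerical experiments.

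| Result | Step | Dimension | Coefficient |
|---|---|---|---|
| Schrijver [12]; Benterki and Bouafia [5] | $\alpha_S$; $\alpha_B$ | $n\to\infty$ | $3.26$ |
| McDiarmid [8] | constant, about $1$ | $n\to\infty$ | $1.44$ |
| Anstreicher [2]; McDiarmid [8] | line search | $n\to\infty$ | $1.39$ |
| Corollary 12 b) | $\alpha_S$ or $\alpha_B$ | $n\ge16$ | $0.554$ |
| Corollary 12 a) | $2\sqrt{n-1}/n$ | $n\ge5$ | $0.5$ |
| **Corollary 9** | $4/\sqrt n$ or $n^{-1/4}$ | $n\to\infty$ | **0.32** |

*Table 1. Leading coefficients of the iteration bounds.*

## 5. CONCLUSION

The value $0.72$ limits the single-step analysis of Karmarkar's potential, but it does not limit the algorithm. In sufficiently large dimension, a short constant step gives the iteration bound that a decrease of more than $3$ per iteration would give. Each iteration costs the same as before, and no line search is needed.

We do not claim that the coefficient $\frac8{25}$ is optimal. Finding the best coefficient, and obtaining Theorem 8 with a small explicit value of $C$, are left for further work.
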